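\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sV}{\mathsf{V}}
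\newcommand{\sT}{\mathsf{T}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\val}{\mathrm{val}^*}

\title{The Optimal Error of Differential Privacy\\ on Trust Graphs Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a query can be answered with differential privacy (DP) when each user trusts only its neighbors in a known graph. For summation, the optimal error is known to lie between two computable graph parameters. We prove that for general low-sensitivity queries, no algorithm can approximate it, whatever its running time. Our trust graph consists of disjoint copies of one graph on $45$ vertices, and the query adds up a bounded function of the data in each copy. It is undecidable whether such a query on $n$ users admits mean-squared error $O_\eps(n)$ under $\eps$-DP for every $\eps>0$, or requires error $n^2/\mathrm{polylog}(n)$ even under $(\ln n,n^{-40})$-DP. The latter is nearly the error of ignoring the data. As a consequence, no computable function bounds the communication that accurate protocols need. The proof encodes $\mathsf{MIP}^*=\mathsf{RE}$ in a purely classical privacy problem.
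\end{abstract}

\section{Introduction}

The accuracy that \emph{differential privacy} (DP)~\cite{DMNS06} permits depends on who may see the raw data. In the \emph{central} model a curator sees all of it, and in the \emph{local} model~\cite{KLN11} each record is seen only by its owner. Ghazi, Kumar, Manurangsi and Wang~\cite{GKMW25} connected the two through \emph{Trust Graph DP} (TGDP). Here the users are the vertices of a graph, and the data of each user must be protected from the coalition of all its non-neighbors.

\paragraph{The Value of Trust.}
The basic question about this model is how much accuracy a given trust graph buys. For summation, Ghazi et al.\ bound the optimal mean-squared error (MSE) from above by a linear program and from below by the packing number, and they ask for matching bounds. They also use summation as a building block for more complex tasks.

One would like an answer for every task: a graph parameter, a convex program, or at least some finite procedure that tells us roughly how well the task can be done. Both endpoints of the model encourage this hope. In the central model, the optimal mechanism for a finite task solves a linear program (see, e.g.,~\cite{GRS12}). In the local model with one bit per user, randomized response is optimal for every task~\cite{KOV14}.

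\paragraph{Our Results.}
We show that on trust graphs no such procedure exists. We fix a graph $G_0$ with $45$ vertices and split the $n$ users into \emph{communities}, each a copy of $G_0$. The task is to estimate $\sum_iF(\by_i)$, where $\by_i$ is the data of the $i$th community and $F$ is a $[-1,1]$-valued function given by its full table. A curator achieves MSE $O(1/\eps^2)$, and the constant answer $0$ achieves MSE at most $n^2$. For every large $n$ divisible by $45$, no algorithm can tell the following two cases apart (Theorem~\ref{thm:main}):
\begin{itemize}
\item for every $\eps>0$, MSE $O_\eps(n)$ is achievable with pure $\eps$-TGDP;
\item MSE $\Omega(n^2/\log^{14}n)$ is necessary even with $(\ln n,n^{-40})$-TGDP.
\end{itemize}
So any computable upper and lower bounds that cover these queries must be a factor $n/\mathrm{polylog}(n)$ apart on some query. This remains true of \emph{bi-criteria} bounds, in which the protocol is allowed much weaker privacy parameters than the lower bound.

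The same holds for testing between two explicit distributions, where the gap in the number of samples is from $\mathrm{polylog}(n)$ to $\Omega(n)$ (Theorem~\ref{thm:testing}). The cause is that trusted neighborhoods can overlap without coinciding. If the community is instead a disjoint union of cliques, as in the local model, a computable norm determines the number of samples up to a square (Proposition~\ref{prop:cliques}).

We also obtain an unconditional communication lower bound. For every computable bound on communication, some query admits MSE $O_\eps(n)$ although all private protocols within that bound have nearly trivial error (Corollary~\ref{cor:comm}).

\subsection{Technical Overview}

We reduce from approximating the entangled value of a two-player game, which is undecidable~\cite{JNVWY20,NZ23}. The link is the following. For a user $v$, let $E_v$ be the conditional expectation given the view of the non-neighbors of $v$. This is an orthogonal projection. Two such projections commute when the users' closed neighborhoods are disjoint, and otherwise they need not. Measurements in an entangled strategy follow the same pattern, since they commute across the two players but not within one player. Three ideas turn this analogy into a reduction.

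\medskip
\noindent\emph{(i) Protocols from Group Actions:} Suppose that each user acts on a finite set by permutations, and that the actions of users with disjoint closed neighborhoods commute. We show that the users can sample a point of the set, and read their own labels at that point, with perfect privacy (Theorem~\ref{thm:action}). A random sketch turns an entangled strategy into such a system of permutations. The set grows with the dimension of the strategy, but the label alphabets do not.

\medskip
\noindent\emph{(ii) Checking a Counterfactual:} Classical users cannot actually play an entangled strategy. Instead, we give three users a secret bit each. When the bits are $0$, we check that certain variables are hidden from the relevant coalitions. When they are $1$, we check that the same variables belong to a sketch of a winning measurement. Since the bits are private, a protocol that does well must be able to pass both checks from the same state. The projections $E_v$ then give an entangled strategy. Repeating the checks inside the same $45$ users makes this argument tolerate $\eps=\ln n$.

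\medskip
\noindent\emph{(iii) Reading Labels through Queries:} The labels are secret, so we cannot check them directly. We add users whose inputs are tables of signs indexed by the possible labels. Fourier analysis shows that an accurate protocol has to behave as if it had looked up labels that pass the checks.

\subsection{Related Work}

The closest work is~\cite{GKMW25}. The only computational obstacle noted there is the NP-hardness of the dominating set problem, which their linear program avoids. If every two closed neighborhoods intersect, the secure computation protocols of Hirt and Maurer~\cite{HM00} can simulate a curator. Disjoint neighborhoods bring in the limits of two-party DP~\cite{MMPRTV10}, and we use the rectangle property that underlies those limits.

Earlier hardness results in DP concern exact questions. Checking whether a given program is DP is undecidable~\cite{BCJSV20}, and exactly optimizing a locally private channel can be NP-hard~\cite{LPC26}. In our setting the instance is a finite table and the gap is nearly linear. By comparison, two-party information complexity, which is also an infimum over unbounded protocols, can be approximated to any precision~\cite{BS16}. The communication lower bounds that we know of for information-theoretic privacy, such as~\cite{Kus92,DPP14}, are at most exponential in the input length.

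Li~\cite{Li23} proved that exact questions about conditional independence are undecidable. The work on the Aldous--Lyons conjecture~\cite{BCLV24,BCV24} is an earlier transfer of the methods of $\mathsf{MIP}^*=\mathsf{RE}$ to finite permutation actions. Repeated free games were used to tolerate leakage between provers in~\cite{AHL26}. Among our tools, the sketch is of Johnson--Lindenstrauss type~\cite{JL84}, the sign tables are queries to the long code~\cite{BGS98,Has01}, and the way we isolate the first Fourier level comes from Pisier's bound on the Rademacher projection~\cite{Pis80}. Theorem~\ref{thm:action} uses Beaver's idea of computing on random inputs first~\cite{Bea91}. Its encoding was suggested by the use of retractions in right-angled groups (see~\cite{HW08}).

\paragraph{Organization.}
Section~\ref{sec:prelim} gives background. Section~\ref{sec:main} states the results and derives them from a theorem about one community. Section~\ref{sec:action} gives the general protocol, and Section~\ref{sec:reduction} proves the theorem about one community. Section~\ref{sec:conc} lists open questions. One proof is deferred to Appendix~\ref{app:proofs}.

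\section{Preliminaries}\label{sec:prelim}

The users are the vertices of a graph $G=(V,E)$, and $N[v]$ denotes $v$ together with its neighbors. User $v$ has an input in a finite set $\cX_v$. (For a common domain, take the product of these sets and let each user ignore the coordinates of the others.) A \emph{protocol} runs in rounds and ends with probability one. The users follow it faithfully, have private randomness, and send finite strings over pairwise private channels and a broadcast channel. The \emph{output} is a function of the broadcast transcript. Computation is unrestricted.

\subsection{Differential Privacy Definitions and Tools}

The \emph{variables} of an execution are the inputs, the broadcast transcript, and the transcripts of the private channels. A variable is \emph{inside} $R\subseteq V$ if it is the input of a user in $R$ or a private channel with both ends in $R$. The remaining variables form the \emph{view} of $V\setminus R$. The \emph{boundary} of $R$ consists of the broadcast transcript and the channels with exactly one end in $R$.

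\begin{definition}[Trust Graph DP;~\cite{GKMW25}]
A protocol is \emph{$(\eps,\delta,G)$-TGDP} if the following holds for every $v\in V$ and every two datasets that differ only at $v$. The laws $P,P'$ of the view of $V\setminus N[v]$ on these datasets satisfy $P(O)\le e^\eps P'(O)+\delta$ for all events $O$. When $\delta=0$ we write $(\eps,G)$-TGDP.
\end{definition}

Equivalently, $\sum_\pi(P(\pi)-e^\eps P'(\pi))_+\le\delta$. This inequality survives post-processing and averaging over independent random inputs. We will combine it with the following bound, valid for nonnegative reals:
\begin{equation}\label{eq:clip}
0\le\prod_ia_i-\prod_i\min(a_i,b_i)\le\sum_i(a_i-b_i)_+\prod_{l\ne i}a_l.
\end{equation}

\begin{lemma}[Rectangle Property]\label{lem:rect}
The probability of a complete transcript, given the inputs, is a product $\prod_v\varphi_v$, where $\varphi_v$ depends only on the input of $v$, the channels at $v$, and the broadcast transcript.

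Consequently, suppose that the inputs are independent and that $R_1,\dots,R_k\subseteq V$ are disjoint. Given the variables inside none of the $R_i$, the insides of the $R_i$ are independent, and the law of the inside of $R_i$ depends only on the boundary of $R_i$.
\end{lemma}
\begin{proof}
Let $\varphi_v$ be the product, over all rounds, of the probability of the messages of $v$ given its input and history. For the second part, note that $\prod_{v\in R_i}\varphi_v$ involves only the inside and boundary of $R_i$, and no other factor involves that inside.
\end{proof}

\emph{Randomized response}~\cite{War65} with parameter $\eps$ flips a sign with probability $1/(1+e^\eps)$. It is $\eps$-DP and multiplies the expectation by $\tanh(\eps/2)$.

\subsection{Entangled Games}

A \emph{free game} has a finite question set $Q$, a finite answer set $S$, and a set $W(q,q')\subseteq S^2$ of winning answers for each $q,q'\in Q$. Its \emph{entangled value} is
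\[
\val=\sup\ \frac1{|Q|^2}\sum_{q,q'}\ \sum_{(s,s')\in W(q,q')}\langle\psi,(A^q_s\otimes B^{q'}_{s'})\psi\rangle.
\]
The supremum is over all $d$, unit vectors $\psi\in\CC^d\otimes\CC^d$, and operators $A^q_s,B^q_s\succeq0$ with $\sum_sA^q_s=\sum_sB^q_s=I$. Inner products are linear in the second argument.

By Naimark dilation, the operators may be assumed to be projections. The value is also unchanged if we allow separable Hilbert spaces and only require that the sums be $\preceq I$. To see this, truncate the Schmidt decomposition of $\psi$, compress the operators, and assign the remainder to any answer.

\begin{theorem}[\cite{NZ23,JPY14}]\label{thm:re}
Given a Turing machine and a rational $\theta>0$, one can compute a free game that has $\val=1$ if the machine halts and $\val\le\theta$ otherwise.
\end{theorem}

Natarajan and Zhang~\cite{NZ23}, building on~\cite{JNVWY20}, prove this for an absolute constant $\theta<1$. The general case follows by parallel repetition: if a free game has value at most $1-c$, its $r$-fold repetition has value at most $(1-c^3)^{\Omega(r/\log|S|)}$~\cite{JPY14}.

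\section{Community Queries with Trust Graph DP}\label{sec:main}

Let $J$ be the graph in Figure~\ref{fig:sites}. Its seven vertices are called \emph{sites}. The sites $\sP,\sQ,\sP',\sQ'$ are \emph{movers}, and $\sV,\sT,\sR$ are \emph{readers}. The edges are those of the hexagon $\sV,\sP,\sQ,\sT,\sQ',\sP'$, together with an edge from $\sR$ to each mover.

To obtain $G_0$, subdivide each of the ten edges once, and attach two paths of length two to each site. The middle vertex of such a path is a \emph{relay} and its far end is a \emph{probe}. Thus $G_0$ has $7+10+28=45$ vertices. Two distinct sites have intersecting closed neighborhoods in $G_0$ exactly when they are adjacent in $J$. Let $G_N$ consist of $N$ disjoint copies of $G_0$, called \emph{communities}, and let $n=45N$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,every node/.style={draw,minimum size=7mm,inner sep=1pt}]
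\node (V) at (0,2) {$\sV$};
\node (R) at (0,0) {$\sR$};
\node (T) at (0,-2) {$\sT$};
\node[circle] (P) at (-2.4,1) {$\sP$};
\node[circle] (Q) at (-2.4,-1) {$\sQ$};
\node[circle] (PP) at (2.4,1) {$\sP'$};
\node[circle] (QQ) at (2.4,-1) {$\sQ'$};
\draw (V)--(P)--(Q)--(T)--(QQ)--(PP)--(V);
\draw (R)--(P) (R)--(Q) (R)--(PP) (R)--(QQ);
\end{tikzpicture}
\caption{The graph $J$. The movers on the left and on the right stand for the two players of a game. The readers are drawn as squares.}
\label{fig:sites}
\end{figure}

\paragraph{Community Aggregation.}
An instance consists of finite domains for the users of $G_0$, with product $\cY$, and a rational-valued function $F:\cY\to[-1,1]$. Community $i$ holds $\by_i\in\cY$, and the goal is to estimate $\sum_{i=1}^NF(\by_i)$. The MSE of a protocol is its largest expected squared error over all datasets.

\begin{theorem}\label{thm:main}
There are integers $B_n=\Omega(n^2/\log^{14}n)$ such that, for every sufficiently large $N$, no algorithm that is given $F$ distinguishes the following cases.
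\begin{description}
\item[Easy:] For every $\eps>0$, some $(\eps,G_N)$-TGDP protocol has MSE at most $n\coth(\eps/4)^{28}$.
\item[Hard:] Every $(\ln n,n^{-40},G_N)$-TGDP protocol has MSE at least $B_n$.
\end{description}
\end{theorem}

\paragraph{Community Testing.}
An instance consists of two rational distributions $\mu_+,\mu_-$ on $\cY$. The $\by_i$ are independent samples from one of them, and the protocol has to say which. Its \emph{advantage} is the difference between its probabilities of answering ``$+$'' in the two cases.

\begin{theorem}\label{thm:testing}
For every sufficiently large $N$, one can compute from a Turing machine a pair $\mu_+,\mu_-$ with the following properties. If the machine halts, then for every $\eps>0$ a pure $\eps$-TGDP protocol on $O_\eps(\log^{14}n)$ communities has advantage at least $0.99$. Otherwise, every $(\ln n,n^{-40},G_N)$-TGDP protocol has advantage at most $1/n$.
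\end{theorem}

\subsection{Reduction to One Community}

Both theorems follow from the next one, which is proved in Section~\ref{sec:reduction}. In it, $\by$ is uniform on $\cY$ and the implied constants are absolute.

\begin{theorem}\label{thm:one}
Given a Turing machine and an integer $n\ge2$, one can compute domains for $G_0$, a function $h:\cY\to\mathbb{Q}$ with $\E h=0$, and a positive integer $H=O(\log^7n)$ with $\E|h|\le H$, such that the following hold.
\begin{enumerate}
\item[(a)] If the machine halts, there is $F_0:\cY\to[-1,1]$ with $\E[hF_0]\ge1/2$ such that, for every $\eps>0$, some $(\eps,G_0)$-TGDP protocol outputs a sign $o$ with $\E[o\mid\by]=\tanh(\eps/4)^{14}F_0(\by)$.
\item[(b)] Suppose the machine does not halt. Let $G$ have $G_0$ as a connected component, and fix all inputs outside this component. Then every $(\ln n,n^{-40},G)$-TGDP protocol with output $o\in[-1,1]$ satisfies $|\E[h(\by)\,o]|=O(n^{-4})$.
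\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:testing}]
Let $\mu_\pm$ have density $1+(|h|-\E|h|\pm h)/H$ with respect to the uniform distribution. These densities are nonnegative, have mean one, and differ by $2h/H$.

If the machine halts, each community runs the protocol in (a). The means of $o$ under $\mu_+$ and $\mu_-$ differ by at least $\tanh(\eps/4)^{14}/H$. By Chebyshev's inequality, the average of $O_\eps(H^2)$ outputs distinguishes them.

Otherwise, switch the communities from $\mu_+$ to $\mu_-$ one at a time. By (b), each switch changes the probability of answering ``$+$'' by $O(n^{-4})$. The advantage is therefore $O(n^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a machine, compute $h$. Call $F:\cY\to[-1,1]$ a \emph{candidate} if its values are multiples of $1/n$ and $\E[hF]\ge1/4$. The candidates form a finite computable list. We show that some candidate is Easy if the machine halts, and that all candidates are Hard otherwise. Running a distinguisher on all candidates in parallel would then decide the halting problem.

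Suppose the machine halts, and round $F_0$ to multiples of $1/n$. The result $F$ is a candidate because $H/n\le1/4$. Let each community run the protocol in (a), and output $\coth(\eps/4)^{14}\sum_io_i$. The bias is at most $N/n\le1$ and the variance is at most $N\coth(\eps/4)^{28}$. Hence $F$ is Easy.

Suppose the machine does not halt, and take an $(\ln n,n^{-40},G_N)$-TGDP protocol with MSE $B$ for a candidate $F$. Under $\mu_+^N$ and $\mu_-^N$, the sum $\sum_iF(\by_i)$ has variance at most $N$, and its two means differ by some $\Delta\ge N/(2H)$. Compare the estimate with the midpoint of these means. This test errs with probability at most $8(B+N)/\Delta^2$ under either distribution. By Theorem~\ref{thm:testing}, one of its two error probabilities is at least $1/4$. Thus $B\ge\Delta^2/32-N=\Omega(n^2/\log^{14}n)$.
\end{proof}

\subsection{Communication Lower Bound}

Call a protocol \emph{$b$-bounded} if it has at most $b$ rounds and every message has at most $b$ bits.

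\begin{corollary}\label{cor:comm}
For every sufficiently large $N$ and every computable $b:\mathbb{N}\to\mathbb{N}$, there is an Easy instance on which every $b(|\cY|)$-bounded $(\ln n,n^{-40},G_N)$-TGDP protocol has MSE at least $B_n$.
\end{corollary}
\begin{proof}
A bounded protocol is described by finitely many reals, namely its message probabilities and its outputs. Privacy and the condition $\mathrm{MSE}<B_n$ are finitely many polynomial inequalities in these reals, with rational coefficients. So one can decide whether such a protocol exists~\cite{Tar51}. None exists on a Hard instance. If one existed on every Easy instance, we would contradict Theorem~\ref{thm:main}.
\end{proof}

\subsection{Comparison with Non-Overlapping Trust}

\begin{proposition}\label{prop:cliques}
Replace $G_0$ by a disjoint union of cliques on the same vertices. Let
\[
\beta=\max\Big|\E_{\mu_+}\prod_C\sigma_C(\by_C)-\E_{\mu_-}\prod_C\sigma_C(\by_C)\Big|,
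\]
where $C$ ranges over the cliques and the maximum is over $\{\pm1\}$-valued functions $\sigma_C$. Then the number of communities needed for advantage $0.99$ under pure $\eps$-TGDP is $\Omega_\eps(1/\beta)$ and $O_\eps(1/\beta^2)$.
\end{proposition}
\begin{proof}
For the upper bound, one member of each clique collects its data and broadcasts $\sigma_C(\by_C)$ through randomized response. Multiply these signs within each community and average.

For the lower bound, fix the inputs of all communities but one, and sum out the channels inside its cliques. By Lemma~\ref{lem:rect}, the likelihood ratio of the remaining transcript, between input $\by$ and a fixed input, has the form $\prod_CL_C(\by_C)$. Privacy gives $0\le L_C\le e^{|C|\eps}$. A $[-1,1]$-valued function is an average of sign functions, so switching this community from $\mu_+$ to $\mu_-$ changes the probability of any answer by at most $e^{45\eps}\beta$.
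\end{proof}

\section{Algorithm via Group Actions}\label{sec:action}

This section applies to every trust graph. Group actions are written on the right.

\begin{definition}\label{def:action}
Let $U\subseteq V$, and let $\cX_u$ be a finite abelian group for each $u\in U$. A \emph{$G$-action} is a nonempty finite set $\Omega$ together with, for each $u\in U$, an action of $\cX_u$ on $\Omega$ and \emph{labels} $\hat x_u:\Omega\to\cX_u$ and $z_u:\Omega\to\cZ_u$, such that:
\begin{enumerate}
\item[(i)] the actions of $u$ and $v$ commute whenever $N[u]\cap N[v]=\emptyset$;
\item[(ii)] acting by $\alpha\in\cX_u$ adds $\alpha$ to $\hat x_u$;
\item[(iii)] the action of $u$ preserves $\hat x_v$ and $z_v$ for all $v\ne u$.
\end{enumerate}
\end{definition}

By (ii) and (iii), the vector $\hat\bx(\omega)$ is uniform when $\omega$ is uniform.

\begin{theorem}\label{thm:action}
For every $G$-action there is a protocol that, on input $\bx=(x_u)_{u\in U}$, gives each $u\in U$ the value $z_u(\omega)$, where $\omega$ is uniform subject to $\hat\bx(\omega)=\bx$. For each $u\in U$, the joint law of the view of $V\setminus N[u]$ and of $(z_v(\omega))_{v\ne u}$ does not depend on $x_u$.
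\end{theorem}

We first describe how a permutation of $\Omega$ is shared among the users. Call distinct $u,v\in U$ \emph{linked} if $N[u]\cap N[v]\ne\emptyset$. In this section, connectivity refers to links. For $I\subseteq U$, let $\Gamma_I$ be the group of permutations of $\Omega$ generated by the actions of the users in $I$. By (i), the groups of different components of $I$ commute. We write $I-u$ for $I\setminus\{u\}$.

A \emph{coherent family} is a choice of $\gamma_I\in\Gamma_I$ for all $I\subseteq U$ such that $\gamma_I$ is the product of $\gamma_{I'}$ over the components $I'$ of $I$. In particular, $\gamma_\emptyset=1$. A \emph{share} of $u$ is a choice $e_u$ of elements $e_{I,u}\in\Gamma_I$ for all $I\ni u$ such that $e_{I,u}=e_{I',u}$, where $I'$ is the component of $u$ in $I$. Shares of linked users $u,v$ are \emph{compatible} if
\[
e_{I,u}\,e_{I-u,v}=e_{I,v}\,e_{I-v,u}\qquad\text{for all }I\supseteq\{u,v\}.
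\]

\begin{lemma}\label{lem:shares}
The formula $e_{I,u}=\gamma_I\gamma_{I-u}^{-1}$ defines a bijection from coherent families to tuples of shares in which every linked pair is compatible.
\end{lemma}
\begin{proof}
Let $\gamma$ be coherent, and let $I'$ be the component of $u$ in $I$. Then $\gamma_I=\gamma_{I'}\gamma_{I\setminus I'}$ and $\gamma_{I-u}=\gamma_{I'-u}\gamma_{I\setminus I'}$, so $e_{I,u}=e_{I',u}$. Both sides of the compatibility equation equal $\gamma_I\gamma_{I-u-v}^{-1}$.

Conversely, take compatible shares. We construct $\gamma_I$ by induction on $|I|$ so that $\gamma_I=e_{I,u}\gamma_{I-u}$ for all $u\in I$. These equations also show that the family is unique. If $u,v\in I$ are linked, then
\[
e_{I,u}\gamma_{I-u}=e_{I,u}e_{I-u,v}\gamma_{I-u-v}=e_{I,v}e_{I-v,u}\gamma_{I-u-v}=e_{I,v}\gamma_{I-v}.
\]
So when $I$ is connected, $e_{I,u}\gamma_{I-u}$ is the same for all $u\in I$, and we call it $\gamma_I$. When $I$ is disconnected, let $\gamma_I$ be the product over its components. For $u$ in a component $I'$, we then have $e_{I,u}\gamma_{I-u}=e_{I',u}\gamma_{I'-u}\gamma_{I\setminus I'}=\gamma_I$.
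\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:action}]
The users repeat the following trial with fresh randomness.
\begin{itemize}
\item A uniform $\omega_0\in\Omega$ is broadcast, and each $u\in U$ picks a uniform share $e_u$.
\item Each linked pair $u,v$ sends its shares to a fixed user in $N[u]\cap N[v]$, who broadcasts whether they are compatible. If some pair is not, the trial fails.
\item Each $u\in U$ broadcasts $x_u-\hat x_u(\omega_0e_{U,u})$. If all these values are zero, each $u$ keeps $z_u(\omega_0e_{U,u})$ and the protocol ends. Otherwise the trial fails.
\end{itemize}

\paragraph{Correctness Analysis.}
All pairs are compatible with positive probability. Given this event, Lemma~\ref{lem:shares} shows that the shares come from a uniform coherent family $\gamma$, independent of $\omega_0$. Let $\omega=\omega_0\gamma_U$, which is uniform. We have $\omega=\omega_0e_{U,u}\gamma_{U-u}$, and $\gamma_{U-u}$ preserves the labels of $u$ by (iii). So the labels that $u$ computes are those of $\omega$. The trial then succeeds exactly when $\hat\bx(\omega)=\bx$, which has positive probability.

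\paragraph{Privacy Analysis.}
Fix $u$ and the other inputs. Give the coalition $V\setminus N[u]$ the point $\omega_0$, the shares $e_{-u}$ of all other users, and all broadcasts. Since $e_u$ never leaves $N[u]$, this determines its view and the values $z_v(\omega)$ for $v\ne u$. The first two steps do not use the inputs. It therefore suffices to show that, when all pairs are compatible, $\hat x_u(\omega)$ is uniform given $(\omega_0,e_{-u})$.

For $\alpha\in\cX_u$, replace $\gamma_I$ by $\gamma_I\alpha$ for all $I\ni u$. This permutes the coherent families, because $\alpha$ commutes with the groups of the components that do not contain $u$. It preserves $e_{I,v}=\gamma_I\gamma_{I-v}^{-1}$ for $v\ne u$, because $u$ lies in both or neither of $I$ and $I-v$. By (ii), it adds $\alpha$ to $\hat x_u(\omega)$. This proves uniformity. So what the coalition learns in a trial, including whether the trial succeeds, has a law independent of $x_u$.
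\end{proof}

\section{From Entangled Games to Community Queries}\label{sec:reduction}

We now prove Theorem~\ref{thm:one}. Let $(Q,S,W)$ be the game given by Theorem~\ref{thm:re} for $\theta=n^{-124}$, and identify $Q$ with a cyclic group. Set
\[
\eta=n^{-40},\qquad M=n^{40},\qquad K=\lceil\log_{4/3}M\rceil,\qquad \cP=\Z_M^S,\qquad D=2\cdot10^5KM^2|\cP|^2|S|^4.
\]
For $a,p\in\cP$, let $\chi_a(p)=\exp(2\pi\mathrm{i}\sum_sa_sp_s/M)$. We identify each answer $s\in S$ with the corresponding unit vector in $\cP$.

\subsection{The Test Function}

\paragraph{Records.}
Let $\cB$ be the finite set of vectors in $\CC^D$ of norm at most $1$ whose coordinates have real and imaginary parts in $\frac1D\Z$. A \emph{table} is an array $T\in\cB^{S\times S}$, which we also view as the function
\[
T(p,p')=\sum_{s,s'}\chi_s(p)\chi_{s'}(p')\,T_{ss'}\qquad(p,p'\in\cP).
\]
It is \emph{winning for $(q,q')$} if $T_{ss'}=0$ for all $(s,s')\notin W(q,q')$ and $\|T(p,p')\|\le1$ for all $p,p'$. A \emph{record} is a tuple $(p,q,p',q',\lambda,T)$ with $p,p'\in\cP$, $q,q'\in Q$, $\lambda\in\cB$, and $T$ a table. It is \emph{valid} if $T$ is winning for $(q,q')$ and
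\[
|1-\langle\lambda,T(p,p')\rangle|\le\frac1{2M}.
\]
One should think of $\lambda$ as a sketch of the entangled state, and of $T_{ss'}$ as a sketch of its component with answers $(s,s')$.

\paragraph{Checks.}
Let $\cA_m=\cP$ for the movers $m\in\{\sP,\sP'\}$, and $\cA_m=Q$ for $m\in\{\sQ,\sQ'\}$. Each site $u$ has an input $x_u$ and a label $z_u$ in a finite set $\cZ_u$.
\begin{itemize}
\item For a mover $m$, both $x_m$ and $z_m$ lie in $\cA_m^K$.
\item For a reader $c$, the input $x_c$ lies in $\Z_2^K$. For each $i\in[K]$, the label $z_c$ contains an \emph{offset} $t_{c,m,i}\in\cA_m$ for each mover $m$ adjacent to $c$ in $J$, and one \emph{claim}. A claim is a vector in $\cB$ for $\sV$, a table for $\sT$, and a record for $\sR$.
\end{itemize}
Set $\Acc(\bx,\bz)=1$ if the three readers have the same input $j$ and the following holds for every $i\in[K]$. Otherwise set $\Acc(\bx,\bz)=0$.
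\begin{itemize}
\item If $j_i=0$, then $x_{m,i}=z_{m,i}+\sum_ct_{c,m,i}$ for every mover $m$.
\item If $j_i=1$, then the $i$th claim of $\sR$ is valid and equals $(z_{\sP,i},z_{\sQ,i},z_{\sP',i},z_{\sQ',i},\lambda,T)$, where $\lambda$ and $T$ are the $i$th claims of $\sV$ and $\sT$.
\end{itemize}

For each $\bx$, we can compute rational numbers $c_{\bx,\sigma}$ such that
\begin{equation}\label{eq:decomp}
\Acc(\bx,\bz)=\sum_\sigma c_{\bx,\sigma}\prod_u\sigma_u(z_u),\qquad\sum_\sigma|c_{\bx,\sigma}|\le128\cdot\ind[x_\sV=x_\sT=x_\sR].
\end{equation}
Here $\sigma$ ranges over tuples of functions $\sigma_u:\cZ_u\to\{\pm1\}$, one for each site. Indeed, suppose the readers' inputs agree. Validity is a condition on $z_\sR$ alone. After encoding vectors and tables as elements of cyclic groups, the remaining checks form one equation $\sum_u\ell_u(z_u)=0$ in a finite abelian group, for suitable maps $\ell_u$. Its indicator is the average of $\prod_u\chi(\ell_u(z_u))$ over all characters $\chi$. Split each of the seven factors into its real and imaginary parts, and write each $[-1,1]$-valued function as an average of sign functions. This gives real coefficients satisfying~\eqref{eq:decomp}, and linear programming then finds rational ones.

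\paragraph{Probes.}
The two probes of site $u$ have inputs $w_u,w_u'\in\{\pm1\}^{\cZ_u}$. The relays and subdivision vertices have one-element domains. We write $\by=(\bx,\bw)$.

Choose $k=O(\log n)$ with $3k2^{-k}\le\eta$. By Bernstein's inequality, every real polynomial $f$ of degree at most $k$ has $|f'(0)|\le2k\max_{[-1/2,1/2]}|f|$. The same holds with $3k$ in place of $2k$ if the maximum is over a fine enough rational grid. By linear programming duality, we can compute a rational signed measure $\kappa$ on such a grid, of total variation at most $3k$, with $\int f\,d\kappa=f'(0)$ for all these $f$. Its moments $\kappa_l=\int r^l\,d\kappa(r)$ satisfy $\kappa_0=0$, $\kappa_1=1$, and $|\kappa_l|\le\eta$ for all $l\ge2$.

For $\sigma_u:\cZ_u\to\{\pm1\}$, define
\[
R_{\sigma_u}(w,w')=\int\prod_{z\in\cZ_u}\big(1+r\,\sigma_u(z)w(z)w'(z)\big)\,d\kappa(r).
\]
The product is nonnegative and has mean one over uniform $w,w'$. Hence $\E R_{\sigma_u}=0$ and $\E|R_{\sigma_u}|\le3k$. For real functions $L,L'$ with Fourier coefficients $\widehat L(Y)=\E[L(w)\prod_{z\in Y}w(z)]$, expanding the product gives
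\begin{equation}\label{eq:riesz}
\E\big[R_{\sigma_u}(w,w')L(w)L'(w')\big]=\sum_{Y\subseteq\cZ_u}\kappa_{|Y|}\,\widehat L(Y)\widehat{L'}(Y)\prod_{z\in Y}\sigma_u(z).
\end{equation}
The test function is
\[
h(\bx,\bw)=4^K\sum_\sigma c_{\bx,\sigma}\prod_uR_{\sigma_u}(w_u,w'_u).
\]
It has $\E h=0$. The readers' inputs agree with probability $4^{-K}$, so $\E|h|\le H:=128(3k)^7$.

\subsection{Algorithm via a Winning Strategy}

The next lemma replaces an entangled strategy by finite permutations. It is proved in Appendix~\ref{app:proofs}. Its point is that $\cB$ does not depend on the dimension of the strategy.

\begin{lemma}\label{lem:sketch}
Suppose $\val=1$. Then there are finite sets $\Omega_A,\Omega_B$, an action $\cdot_q$ of $\cP$ on each of them for every $q\in Q$, and vectors $\lambda(g,g')\in\cB$ and tables $\tau_{qq'}(g,g')$ for $(g,g')\in\Omega_A\times\Omega_B$, with the following property. For independent uniform $g,g',p,q,p',q'$, the record
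\[
\big(p,\,q,\,p',\,q',\,\lambda(g\cdot_qp,\ g'\cdot_{q'}p'),\,\tau_{qq'}(g,g')\big)
\]
is valid with probability at least $1-1/(2K)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
We build a $G_0$-action in which $U$ is the set of sites. It is the $K$-fold product of the following action, which handles one index $i$.

A point consists of $(g,g')\in\Omega_A\times\Omega_B$, values $p,q,p',q'$ for the four movers, a bit for each reader, and an offset $t_{c,m}\in\cA_m$ for each reader $c$ and adjacent mover $m$. A reader is \emph{open} if its bit is $1$ and \emph{closed} otherwise. The labels are as follows.
\begin{itemize}
\item For a mover $m$, the label $z_m$ is its value, and $\hat x_m=z_m+\sum_ct_{c,m}$.
\item For a reader $c$, the label $\hat x_c$ is its bit. If $c$ is closed, then $z_c$ shows its offsets and a fixed default claim. If $c$ is open, then $z_c$ shows zero offsets and the following claim:
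\[
\lambda:=\lambda(g,g')\ \text{ for }\sV,\qquad T:=\tau_{qq'}\big(g\cdot_q(-p),\,g'\cdot_{q'}(-p')\big)\ \text{ for }\sT,\qquad(p,q,p',q',\lambda,T)\ \text{ for }\sR.
\]
\end{itemize}
A reader acts by flipping its bit. A mover $m$ acts by $\alpha\in\cA_m$ in one of two ways.
\begin{itemize}
\item If some adjacent reader is open, it adds $\alpha$ to $t_{c,m}$, where $c$ is the first such reader in a fixed order.
\item Otherwise it adds $\alpha$ to its own value. In this case $\sP$ also replaces $g$ by $g\cdot_q\alpha$, and $\sP'$ also replaces $g'$ by $g'\cdot_{q'}\alpha$.
\end{itemize}

We check Definition~\ref{def:action}. If two sites are not adjacent in $J$, neither changes a coordinate that the other's action reads or changes. This gives (i), and (ii) is immediate. For (iii), the only case that needs an argument is the effect of a mover on the label $z_c$ of a reader. A move of the first kind changes only an offset of an open reader, which is not shown. In a move of the second kind, the adjacent readers are closed and no offset changes. The one remaining reader is $\sT$ if the mover is $\sP$ or $\sP'$, and these movers preserve $T$. It is $\sV$ if the mover is $\sQ$ or $\sQ'$, and these movers preserve $\lambda$.

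The protocol has two phases.
\begin{itemize}
\item The sites run the protocol of Theorem~\ref{thm:action} and obtain labels $\bz$.
\item Each relay receives $z_u$ from its site and a table of signs $w$ from its probe. It broadcasts $w(z_u)$ through randomized response with parameter $\eps/2$. The output $o$ is the product of the $14$ signs.
\end{itemize}

\paragraph{Privacy Analysis.}
The input of a probe affects the view of its non-neighbors only through one randomized response. Now consider a site $u$. By Theorem~\ref{thm:action}, the first-phase view and the other sites' labels have a law that does not depend on $x_u$. Given these, the rest of the view depends on $x_u$ only through the signs broadcast by the two relays of $u$. Whatever $z_u$ is, each value of this pair has probability between $(1+e^{\eps/2})^{-2}$ and $e^\eps(1+e^{\eps/2})^{-2}$. So the protocol is $(\eps,G_0)$-TGDP.

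\paragraph{Utility Analysis.}
We have $\E[o\mid\by]=\tanh(\eps/4)^{14}F_0(\by)$, where $F_0(\bx,\bw)=\E[\prod_uw_u(z_u)w'_u(z_u)\mid\bx]$. By~\eqref{eq:riesz} and~\eqref{eq:decomp},
\[
\E[hF_0]=4^K\,\E[\Acc(\bx,\bz)]=\Pr[\Acc(\bx,\bz)=1\mid x_\sV=x_\sT=x_\sR].
\]
Here $(\bx,\bz)$ is distributed as the labels of a uniform point. All equalities in the checks hold by construction. Each of the $K$ records $(p,q,p',q',\lambda,T)$ is independent of the readers' bits. After the substitution $(g,g')\mapsto(g\cdot_qp,\,g'\cdot_{q'}p')$, it has the law in Lemma~\ref{lem:sketch}. A union bound gives $\E[hF_0]\ge1/2$.
\end{proof}

\subsection{Lower Bound}

Assume now that $\val\le n^{-124}$, and fix a protocol as in Theorem~\ref{thm:one}(b). Its privacy parameters satisfy $e^\eps=n$ and $\delta=\eta$. In the \emph{reference execution}, the sites have uniform inputs and every probe holds the all-ones table $\ind$. A \emph{decoding} assigns to each site $u$ a label $z_u\in\cZ_u$ that is a function of the boundaries of $N[v]$ for the two probes $v$ of $u$. Note that $z_u$ does not depend on any variable inside $N[u']$ for a site $u'\ne u$.

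The first step replaces the probes by a decoding.

\begin{lemma}\label{lem:decode}
We have $|\E[h(\by)\,o]|\le n^{14}\sup4^K\E[\Acc(\bx,\bz)]+O(\eta n^{14})$, where the supremum is over decodings of the reference execution.
\end{lemma}
\begin{proof}
The sets $N[v]$ of the $14$ probes are disjoint. Let $\pi$ be the transcript without the channels inside these sets. By Lemma~\ref{lem:rect},
\[
\Pr[\pi\mid\bx,\bw]=\varphi(\bx,\pi)\prod_{\text{probes }v}\phi_v(w_v),
\]
where $w_v$ is the input of $v$ and the function $\phi_v$ depends only on the boundary of $N[v]$. Replace each $\phi_v(w_v)$ by $\min(\phi_v(w_v),n\phi_v(\ind))$. The transcript $\pi$ is part of the view of $V\setminus N[v]$. So by~\eqref{eq:clip} and the privacy of the probes, this removes total mass at most $14\eta$ for each $(\bx,\bw)$.

The remaining mass of $\pi$ is $\Pr[\pi\mid\bx,\ind]\prod_vL_v(w_v)$, where $0\le L_v\le n$ and the function $L_v$ depends only on the boundary of $N[v]$. Since $o$ is a function of $\pi$ and $|o|\le1$,
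\[
|\E[h\,o]|\le\E_{\bx,\pi}\Big|\E_\bw\Big[h(\bx,\bw)\prod_vL_v(w_v)\Big]\Big|+14\eta H,
\]
with $(\bx,\pi)$ drawn from the reference execution.

Let $L,L'$ belong to the two probes of site $u$, and set $\nu_u(z)=\widehat L(\{z\})\widehat{L'}(\{z\})$. By Cauchy--Schwarz and Parseval, $\sum_Y|\widehat L(Y)\widehat{L'}(Y)|\le n^2$. Thus $\|\nu_u\|_1\le n^2$, and~\eqref{eq:riesz} is within $\eta n^2$ of $\sum_z\sigma_u(z)\nu_u(z)$. Multiplying over the sites and using~\eqref{eq:decomp}, the inner expectation above equals
\[
4^K\sum_\bz\Acc(\bx,\bz)\prod_u\nu_u(z_u)\ +\ 4^K\,\ind[x_\sV=x_\sT=x_\sR]\cdot O(\eta n^{14}).
\]
Draw the $z_u$ independently, with probabilities proportional to $|\nu_u|$ (uniformly if $\nu_u=0$). Since $\Acc\ge0$, the first term has absolute value at most $n^{14}4^K\E_\bz[\Acc(\bx,\bz)]$. Every fixing of the coins used for these draws gives a decoding.
\end{proof}

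Fix a decoding. For $j,j'\in\Z_2^K$, define the \emph{$(j,j')$-experiment} as follows. Run the reference execution with input $j$ at all three readers, and obtain labels $\bz$. Then, independently for each reader $c$, redraw the inside of $N[c]$ from its law given the boundary of $N[c]$ and given $x_c=j'$. (Use a fixed value if this law is undefined.) Recomputing the labels gives $\tilde\bz$. The labels of the movers do not change. The experiment \emph{succeeds} if $\bz$ passes the checks with reader inputs $j$ and $\tilde\bz$ passes them with reader inputs $j'$.

The second step extracts an entangled strategy from this experiment.

\begin{lemma}\label{lem:extract}
If $j_i=0$ and $j'_i=1$ for some $i$, the $(j,j')$-experiment succeeds with probability at most $18\eta$.
\end{lemma}
\begin{proof}
Fix the coins used for redrawing, and fix all coordinates of the movers' inputs except the $i$th. We are left with an execution on a countable probability space with independent inputs. For a mover $m$, let $E_m$ be the conditional expectation given the view of $V\setminus N[m]$. It is an orthogonal projection on $L^2$.

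Let $p,q,p',q'$ be the values of $x_{m,i}-\sum_ct_{c,m,i}$ for $m=\sP,\sQ,\sP',\sQ'$, with the offsets taken from $\bz$. Let $\lambda$ and $T$ be the $i$th claims of $\sV$ and $\sT$ in $\tilde\bz$. If the experiment succeeds, then $(p,q,p',q',\lambda,T)$ is a valid record. We bound the probability of the latter event.

\paragraph{Dependence.}
The offsets are in the view of $V\setminus N[m]$ for every mover $m$. The label $\tilde z_c$ depends only on the broadcast transcript and on channels that have an end in $N[c]$ or at a probe of $c$. None of these is inside $N[m]$ when $m$ is not adjacent to $c$ in $J$. Therefore:
\begin{equation}\label{eq:meas}
\text{$E_\sQ,E_{\sQ'}$ fix every function of $\lambda$, and $E_\sP,E_{\sP'}$ fix every function of $(q,q',T)$.}
\end{equation}

Let $\cG_m$ be the event that, given the view of $V\setminus N[m]$, the true value of $x_{m,i}$ has conditional probability at most $2n/|\cA_m|$. Let $P_x$ be the law of this view when $x_{m,i}=x$, let $\bar P$ be its average over $x$, and let $O=\{P_x>2n\bar P\}$. Privacy gives $P_x(O)\le n\bar P(O)+\eta\le P_x(O)/2+\eta$. Hence $\cG_m$ fails with probability at most $2\eta$, and $\cG=\bigcap_m\cG_m$ fails with probability at most $8\eta$.

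\paragraph{Measurements.}
For $r\in Q$ and $a\in\cP$, define an operator on $L^2$ by
\[
C_{r,a}f=E_\sP\big[\,\overline{\chi_a(p)}\ \ind_{\cG_\sP}\ \ind_{\cG_\sQ}\,\ind[q=r]\,E_\sQ f\,\big].
\]
Define $C'_{r,a}$ in the same way from $\sP',\sQ',p',q'$. The definition of $\cG_m$ gives $E_\sP[\ind_{\cG_\sP}\ind[p=\alpha]]\le2n/|\cP|$ for every $\alpha$, and $E_\sQ[\ind_{\cG_\sQ}\ind[q=r]]\le2n/|Q|$. By Parseval and conditional Cauchy--Schwarz, every $f$ satisfies
\begin{gather*}
\sum_a\big\|E_\sP[\overline{\chi_a(p)}\,\ind_{\cG_\sP}f]\big\|^2=|\cP|\sum_\alpha\big\|E_\sP[\ind[p=\alpha]\,\ind_{\cG_\sP}f]\big\|^2\le2n\|f\|^2,\\
\big\|\ind_{\cG_\sQ}\ind[q=r]\,E_\sQ f\big\|^2\le\frac{2n}{|Q|}\|f\|^2.
\end{gather*}
So the operators $A^r_a=|Q|(2n)^{-2}C_{r,a}^*C_{r,a}$ satisfy $\sum_aA^r_a\preceq I$. The same holds for the operators $B^r_a$ built from $C'_{r,a}$.

The sets $R_A=N[\sP]\cup N[\sQ]$ and $R_B=N[\sP']\cup N[\sQ']$ are disjoint. By Lemma~\ref{lem:rect}, conditioning on the variables inside neither of them splits $L^2$ into a direct sum of tensor products
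\[
L^2(\text{inside of }R_A)\otimes L^2(\text{inside of }R_B).
\]
The offsets are constant on each summand. The conditional law that defines $E_m$ and $\cG_m$ depends only on the boundary of $N[m]$. Hence every factor in the definition of $C_{r,a}$ acts only on the first space, and every factor of $C'_{r,a}$ acts only on the second.

For $1\le l<M$, let $W_l(r,r')\subseteq\cP^2$ be the set of sums of $l$ pairs from $W(r,r')$. A sum of $l$ answers in $\Z_M^S$ determines their multiset. Suppose two players obtain $(a,a')\in W_l(r,r')$, and each answers with a random element of its multiset. Then they win with probability at least $1/l$. Apply the definition of $\val$ in each summand. For every $\psi\in L^2$ with $\|\psi\|\le1$, we get
\begin{equation}\label{eq:game}
\sum_{r,r'}\ \sum_{(a,a')\in W_l(r,r')}\|C_{r,a}C'_{r',a'}\psi\|^2\le(2n)^4\,l\,\val\le(4\eta)^2.
\end{equation}
This also holds for vector-valued $\psi$, by homogeneity and summing over coordinates.

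\paragraph{Moments.}
Let $Z=\langle\lambda,T(p,p')\rangle$ if $T$ is winning for $(q,q')$, and $Z=0$ otherwise. Then $|Z|\le1$. Fix $1\le l<M$. Let $\psi=\lambda^{\otimes l}$, and let $\Theta_{a,a'}$ be the Fourier coefficients of the function
\[
(\alpha,\alpha')\mapsto\ind[T\text{ is winning for }(q,q')]\cdot T(\alpha,\alpha')^{\otimes l}
\]
on $\cP^2$. These coefficients are functions of $(q,q',T)$. They vanish outside $W_l(q,q')$, and $\sum_{a,a'}\|\Theta_{a,a'}\|^2\le1$ at every sample point. We have $Z^l=\sum_{a,a'}\chi_a(p)\chi_{a'}(p')\langle\psi,\Theta_{a,a'}\rangle$. Using~\eqref{eq:meas} and the tensor structure,
\[
\E[\ind_\cG Z^l]=\sum_{r,r'}\ \sum_{(a,a')\in W_l(r,r')}\E\big\langle C_{r,a}C'_{r',a'}\psi,\ \ind[q=r,\,q'=r']\,\Theta_{a,a'}\big\rangle.
\]
The squared $L^2$ norms of the second arguments sum to at most $1$. By Cauchy--Schwarz and~\eqref{eq:game}, $|\E[\ind_\cG Z^l]|\le4\eta$.

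Finally, consider the polynomial
\[
\Phi(\zeta)=\frac1M+\frac2M\sum_{l=1}^{M-1}\Big(1-\frac lM\Big)\zeta^l.
\]
Its coefficients are nonnegative and sum to one. On the unit circle, $\operatorname{Re}\Phi$ is the Fej\'er kernel divided by $M$. Hence $\operatorname{Re}\Phi\ge0$ on the whole unit disk. Also $|\Phi'|\le M$ on the disk, so $\operatorname{Re}\Phi(Z)\ge1/2$ whenever the record is valid. Therefore
\[
\Pr[\text{the record is valid}]\le8\eta+2\,\E[\ind_\cG\operatorname{Re}\Phi(Z)]\le8\eta+2\Big(\frac1M+4\eta\Big)=18\eta.\qedhere
\]
\end{proof}

The last step uses the privacy of the readers.

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Fix a decoding of the reference execution. The sets $N[c]$ of the three readers are disjoint. Let $\cF$ consist of the variables inside none of them, and set $\rho_c(j)=2^K\Pr[x_c=j\mid\cF]$. Let $\beta_j$ be the probability that $\Acc=1$, given $\cF$ and given that all readers have input $j$. Set $\beta_j=0$ if this is undefined. By Lemma~\ref{lem:rect}, for uniform $j$,
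\[
4^K\E[\Acc]=\E_j\,\E\Big[\beta_j\prod_c\rho_c(j)\Big].
\]

Reweighting the law of $\cF$ by $\rho_c(j)$, for any set of readers $c$, amounts to fixing their inputs to $j$. Moreover, $\cF$ is part of the view of $V\setminus N[c]$. The privacy of $c$ therefore gives $\E[(\rho_c(j)-n)_+\prod_{c'\ne c}\rho_{c'}(j)]\le\eta$. Let $\tilde\beta_j=\beta_j\prod_c\min(\rho_c(j),n)$. By~\eqref{eq:clip},
\[
4^K\E[\Acc]\le\E\,\E_j[\tilde\beta_j]+3\eta.
\]
By Cauchy--Schwarz, for independent uniform $j,j'$,
\[
\big(\E\,\E_j[\tilde\beta_j]\big)^2\le\E_{j,j'}\E[\tilde\beta_j\tilde\beta_{j'}]\le n^3\,\E_{j,j'}\E\Big[\beta_j\beta_{j'}\prod_c\rho_c(j)\Big].
\]
The last inner expectation is at most the success probability of the $(j,j')$-experiment. Lemma~\ref{lem:extract} applies to all but a fraction $(3/4)^K\le\eta$ of the pairs $(j,j')$. Hence $4^K\E[\Acc]\le\sqrt{19\eta n^3}+3\eta=O(n^{-18})$. Lemma~\ref{lem:decode} now gives $|\E[h\,o]|=O(n^{-4})$.
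\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

The accuracy that a trust graph permits is not computable, even approximately and even when its components have constant size. A general theory of TGDP therefore has to restrict the queries or the protocols.

Our queries are built for the reduction. They couple the data within a community, and their domains grow with the Turing machine. In particular, our results do not close the gap for plain summation left by~\cite{GKMW25}. We do not know whether a comparable undecidability gap holds with one bit per user, or for queries that are polynomials of low degree. It would also be interesting to determine which communities, beyond disjoint unions of cliques, admit a computable characterization.

\appendix

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Take a projective strategy $(\psi,A,B)$ on $\CC^d\otimes\CC^d$ that loses with probability at most $1/D$. Let $\xi=1/(100M)$, so that $\xi^2D=20K|\cP|^2|S|^4$. We first work with Gaussian measures, then pass to finite sets, and finally round to $\cB$.

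\paragraph{Sketching.}
Let $g=(g_1,\dots,g_D)$ and $g'=(g_1',\dots,g'_D)$ consist of independent standard complex Gaussian vectors in $\CC^d$. Define a linear map $\Pi_{g,g'}:\CC^d\otimes\CC^d\to\CC^D$ by
\[
(\Pi_{g,g'}v)_i=D^{-1/2}(g_i\otimes g'_i)^\top v.
\]
Then $\E\|\Pi_{g,g'}v\|^2=\|v\|^2$. Viewing $v$ as a matrix and conditioning on $g_i'$, we get $\E|g_i^\top vg'_i|^4=2\E\|vg'_i\|^4\le4\|v\|^4$. So $\|\Pi_{g,g'}v\|^2$ has variance at most $3\|v\|^4/D$.

The operators $U_q^p=\sum_s\chi_s(p)A^q_s$ form a unitary representation of $\cP$. Let $g\cdot_qp=((U_q^p)^\top g_i)_{i\le D}$, and define $g'\cdot_{q'}p'$ in the same way from $B$. These actions preserve the Gaussian measure. Let $\lambda^0(g,g')=\Pi_{g,g'}\psi$. Then
\begin{equation}\label{eq:expand}
\lambda^0(g\cdot_qp,\,g'\cdot_{q'}p')=\Pi_{g,g'}\sum_{s,s'}\chi_s(p)\chi_{s'}(p')\,(A^q_s\otimes B^{q'}_{s'})\psi.
\end{equation}
Let $\tau^0_{qq'}(g,g')$ be the array whose $(s,s')$ entry is $\Pi_{g,g'}(A^q_s\otimes B^{q'}_{s'})\psi$ if $(s,s')\in W(q,q')$, and $0$ otherwise. Consider the event that, for all $p,p'\in\cP$,
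\begin{equation}\label{eq:good}
\Big|\,\|\lambda^0(g\cdot_qp,\,g'\cdot_{q'}p')\|-1\Big|<\xi\quad\text{and}\quad\big\|\lambda^0(g\cdot_qp,\,g'\cdot_{q'}p')-\tau^0_{qq'}(g,g')(p,p')\big\|<\xi.
\end{equation}

Fix $p,p'$, and let $q,q'$ be uniform. The sum in~\eqref{eq:expand} is a unit vector, so the first inequality fails with probability at most $3/(\xi^2D)$ by Chebyshev's inequality. The difference in the second inequality is the sketch of the losing terms of that sum. Its expected squared norm is the losing probability, so the second inequality fails with probability at most $1/(\xi^2D)$. By a union bound,~\eqref{eq:good} fails with probability at most $4|\cP|^2/(\xi^2D)\le1/(5K)$.

\paragraph{Finite Actions.}
Take independent copies $g^{(1)},g^{(2)},\dots$ of $g$. For each $q$, let $\cP$ act on $\Omega_q=[\ell]\times\cP$ by translating the second coordinate. The map $\iota_q(i,p)=g^{(i)}\cdot_qp$ intertwines this action with $\cdot_q$. By the law of large numbers, we can fix the samples so that, for every $q$, the image of the uniform measure under $\iota_q$ converges weakly to the Gaussian measure as $\ell\to\infty$.

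Fix $q_0\in Q$, and let $\Omega_A=\Omega_{q_0}$ and $\iota=\iota_{q_0}$. For the cost $\min(1,\|\cdot\|)$, the transport distance between the images under $\iota$ and $\iota_q$ tends to zero. Both are uniform measures on lists of the same length, so by Birkhoff's theorem an optimal coupling is a bijection. Use it to identify $\Omega_q$ with $\Omega_A$. This defines the action $\cdot_q$ on $\Omega_A$. For uniform $\omega\in\Omega_A$, the point $\omega\cdot_qp$ is also uniform, and so
\[
\|\iota(\omega\cdot_qp)-\iota(\omega)\cdot_qp\|\le\|\iota(\omega\cdot_qp)-\iota_q(\omega\cdot_qp)\|+\|\iota_q(\omega)-\iota(\omega)\|\longrightarrow0
\]
in probability. Hence $(\iota(\omega\cdot_qp))_{q,p}$ converges in law to $(g\cdot_qp)_{q,p}$.

Construct $\Omega_B$ and $\iota'$ in the same way, and define $\lambda^0$ and $\tau^0$ on $\Omega_A\times\Omega_B$ through $(\iota,\iota')$. The event~\eqref{eq:good} is an open condition on the converging tuples. By the portmanteau theorem, for large $\ell$ it holds on the finite sets with probability at least $1-1/(2K)$.

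\paragraph{Rounding.}
To obtain $\lambda$ and $\tau$, multiply each vector of $\lambda^0$ and $\tau^0$ by $1-4\xi$, and round real and imaginary parts toward zero to multiples of $1/D$. Replace any resulting vector of norm greater than $1$ by zero.

Suppose~\eqref{eq:good} holds. Then the relevant vectors of $\lambda^0$ and all values $\tau^0_{qq'}(g,g')(p,p')$ have norm at most $1+2\xi$. So do the entries of $\tau^0_{qq'}(g,g')$, which are its Fourier coefficients. Hence none of these vectors is replaced by zero. Rounding moves a vector by at most $\sqrt{2/D}$, and a value of the table by at most $|S|^2\sqrt{2/D}\le\xi$. All values of $T=\tau_{qq'}(g,g')$ therefore have norm at most $(1-4\xi)(1+2\xi)+\xi\le1$, and $T$ is winning for $(q,q')$.

Finally, both $\lambda(g\cdot_qp,\,g'\cdot_{q'}p')$ and $T(p,p')$ have norm at most $1$ and lie within $8\xi$ of the unit vector in the direction of $\lambda^0(g\cdot_qp,\,g'\cdot_{q'}p')$. Their inner product is thus within $16\xi\le1/(2M)$ of $1$, and the record is valid.
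\end{proof}

\end{document}
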